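# WHEN DUDLEY'S LOGARITHM CAN BE IMPROVED: EMPIRICAL MEASURES ON REGULAR METRIC SPACES OF DIMENSION TWO

Claude

*Autonomous unpublished manuscript*

Let $(S,d)$ be a compact metric space of diameter at most 1, carrying a Borel probability $\mu$. Write $\mu_n$ for the empirical measure of $n$ independent observations from $\mu$, and $\beta$ for the dual bounded Lipschitz metric. Dudley [8] proved that if $O(\epsilon^{-2})$ sets of diameter $\epsilon$ suffice to cover $S$, then

$$E\beta(\mu_n,\mu)=O(n^{-1/2}\log n),\tag{1}$$

and he asked whether the logarithm is needed. It is now known that this depends on the space. For Lebesgue measure on a square the correct factor is $(\log n)^{1/2}$ (Ajtai, Komlós and Tusnády [1]). That factor suffices for every measure on the square ([14], [7]), and in smooth settings there are exact asymptotics ([3], [4]). On the other hand, Kloeckner [11] showed that the whole logarithm is needed for the four-corner Cantor set with the metric $|x-y|^{1/2}$. Estimates by covering numbers ([8], [16]) cannot distinguish these two examples.

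We ask which property of a metric space decides whether (1) can be improved, and how small an improvement is possible. We assume throughout that the space is *regular* (Ahlfors 2-regular): for some $K\ge1$ the open balls satisfy

$$K^{-1}r^2\le\mu(B(x,r))\le Kr^2,\qquad x\in S,\quad 0<r\le1 .$$

No embedding in a Euclidean space is assumed.

What decides the matter is whether $\mu$ is made up of arithmetic progressions. Consider random points $Y_1,\dots,Y_m$, each with law $\mu$, dependent in any way we please. Let $\Delta_m(r)$, defined in Section 2, be the least mean error with which one can arrange that $d(Y_i,Y_j)=|i-j|r$ for all $i,j$. In Sections 3 and 4 we prove, for every regular space, that

$$E\beta(\mu_n,\mu)=o(n^{-1/2}\log n)\quad\text{if and only if}\quad \lim_{L\to\infty}\frac1L\sum_{k=1}^L\Delta_m(2^{-k})=0\ \text{ for every } m .$$

In Section 5 we find a gap. If a regular space is self-similar, in the weak sense that each ball contains a rescaled, possibly stretched, copy of the whole, then either (1) gives the exact order or

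$$E\beta(\mu_n,\mu)=O(n^{-1/2}(\log n)^{3/4}).$$

We also show that on no regular space is the factor of smaller order than $(\log n/\log\log n)^{1/2}$. In Section 6 we construct, for each $\gamma\in[\frac12,\frac34]$, a regular space where the factor has exact order $(\log n)^\gamma$. It is self-similar when $\gamma$ is rational. Thus the exponents of the logarithm that occur on self-similar regular spaces all lie in

$$[\tfrac12,\tfrac34]\cup\{1\},$$

and every rational number in this set occurs.

Several of the tools have a history. The condition on progressions is a finite analogue of an Alberti representation, that is, a decomposition of a measure along curves. Lemma 4.3 adapts the way Lipschitz functions are perturbed when no such representation exists ([2], [5], [6]). The difficulty here is to repeat the perturbation about $\log n$ times without increasing the Lipschitz constant. The upper bounds enclose the Lipschitz functions in an ellipsoid, as in [15] and [7], with a count of eigenvalues replacing Fourier series. Proposition 5.2 uses the Lipschitz truncation of a potential from [3] and [7]. The examples are variants of Laakso's spaces [12], and their lower bound uses the stopped sums of tent functions familiar from [1] and [15]. The exponent $3/4$ is known in another problem, minimax matching in the square [13].

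**2. Notation and preliminaries.** Let $\operatorname{Lip}f$ be the Lipschitz constant of $f$, and $\|f\|$ its norm in $L^2(\mu)$. We write $\nu(f)=\int f\,d\nu$. Then $\beta(\mu,\nu)$ is the supremum of $(\mu-\nu)(f)$ over $\sup|f|+\operatorname{Lip}f\le1$. For $n\ge16$ put

$$\xi=n^{1/2}(\mu_n-\mu),\qquad W_n=E\sup\{\xi(f):\operatorname{Lip}f\le1\},\qquad L=\lfloor\log_4n\rfloor .$$

Since $\xi(1)=0$, we may require $0\le f\le1$ in this supremum. Hence

$$W_n/2\le n^{1/2}E\beta(\mu_n,\mu)\le W_n ,$$

and we shall work with $W_n$. The total variation of $\xi$ is at most $2n^{1/2}\le4\cdot2^L$. The letters $c,C$ denote positive constants, not always the same, which depend only on $K$ unless we say otherwise.

For $m\ge2$, $r>0$ and $x\in S^m$ let

$$\chi_r(x)=\min\Big\{1,\ \max_{i,j}\big|\,d(x_i,x_j)/r-|i-j|\,\big|\Big\},\qquad \Delta_m(r)=\min E\chi_r(Y_1,\dots,Y_m).$$

The minimum is over all joint laws whose $m$ marginals equal $\mu$. It is attained, by compactness.

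Fix sets $Z_{-1}\subset Z_0\subset Z_1\subset\cdots$, where $Z_k$ is maximal among subsets of $S$ with mutual distances at least $2^{-k}$. Let $\pi_k(x)$ be the point of $Z_k$ nearest to $x$, with ties broken by a fixed order. The fibers of $\pi_k$ form a partition $\mathcal P_k$. Each cell has diameter at most $2^{1-k}$ and contains a ball of radius $2^{-k-1}$. So the cells have measure between $c4^{-k}$ and $C4^{-k}$, and their number is between $c4^k$ and $C4^k$. Let $P_k$ be conditional expectation given $\mathcal P_k$.

The following facts hold on any probability space.

2.1. LEMMA. (a) *If $0\le\psi\le1$, $\mu(\psi>0)\le\frac12$ and $\|\psi\|^2\ge a/n$, where $0<a\le1$, then $E|\xi(\psi)|\ge(a/10)^{1/2}\|\psi\|$.*

(b) *If $g_1,\dots,g_N$ are fixed functions bounded in absolute value by $R$, then $E\max_i|\xi(g_i)|\le R(2\log2N)^{1/2}$.*

PROOF. In (a), the variance $v$ of $\psi$ is at least $\|\psi\|^2/2$ by the Cauchy–Schwarz inequality. Thus $E\xi(\psi)^4\le3v^2+v/n\le5v^2/a$. By Hölder's inequality $E|\xi(\psi)|\ge v^{3/2}(E\xi(\psi)^4)^{-1/2}$, which gives (a). Part (b) is the usual consequence of Hoeffding's bound $E\exp(t\xi(g_i))\le\exp(t^2R^2/2)$.

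**3. Upper bounds.** By a *coupling* we mean a pair $(U,V)$ of random points, each with law $\mu$. Put

$$p_k(U,V)=E\max_{A\in\mathcal P_k}\Pr(V\in A\mid U).$$

This is small when $V$, given $U$, is spread over many cells. The first lemma improves (1) whenever such couplings at all scales are controlled by a single quadratic form. It applies to $\zeta=\xi$ with $a=0$. The extra generality is for Section 5.

3.1. LEMMA. *Let $a\ge0$ be an integer, $b=a+L$, and $M\ge1$. Let $\mathcal E$ be a nonnegative quadratic form on the Lipschitz functions with $\mathcal E(f)\le ML(\operatorname{Lip}f)^2$. For $a<k\le b$ let $(U_k,V_k)$ be a coupling such that, for all Lipschitz $f$,*

$$E(f(U_k)-f(V_k))^2\le4^{-k}\mathcal E(f),$$

*and put $p_k=p_k(U_k,V_k)$. Let $\zeta$ be a random signed measure of total variation at most $M2^b$, with $E\zeta(g)^2\le M\|g\|^2$ for every $g$ constant on the cells of $\mathcal P_b$. Then*

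$$E\sup\{\zeta(f):\operatorname{Lip}f\le1,\ |f|\le2^{-a}\}\le C\Big[L\Big(1+\sum_{a<k\le b}p_k\Big)\Big]^{1/2},$$

*where $C$ depends only on $K$ and $M$.*

PROOF. The class of functions is separable in the supremum norm, so it is enough to bound the supremum over a finite subclass. Let $H$ be its linear span. For $f$ in the class, $|f-P_kf|\le2^{1-k}$. Hence $|\zeta(f-P_bf)|\le2M$, and

$$\mathcal Q(f):=4^a\|f\|^2+\sum_{a<k\le b}4^k\|f-P_kf\|^2+\mathcal E(f)\le CL .$$

Choose a basis $(e_i)$ of $H$ which is orthonormal for $\mathcal Q$ and such that the $P_be_i$ are orthogonal in $L^2(\mu)$. Put $\tau_i=\|P_be_i\|^2\le4^{-a}$. Since $\zeta(P_bf)^2\le\mathcal Q(f)\sum_i\zeta(P_be_i)^2$,

$$E\sup\zeta(f)\le2M+C\Big(L\sum_i\tau_i\Big)^{1/2}.\tag{2}$$

Fix $k$ with $a<k\le b$, and let $H_k$ be spanned by those $e_i$ for which $\tau_i\ge16\cdot4^{-k}$. The operator $T_kg(x)=E(g(V_k)\mid U_k=x)$ is a contraction of $L^2(\mu)$. For $g\in H_k$ we have $4^{-k}\mathcal Q(g)\le\|P_bg\|^2/16\le\|g\|^2/16$. Therefore

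$$\|g-P_kg\|\le\|g\|/4,\qquad\|g-T_kg\|\le\|g\|/4,$$

and so $\|T_kP_kg\|\ge\|g\|/2$. Computing the Hilbert–Schmidt norm of $T_kP_k$, we obtain

$$\tfrac14\dim H_k\le\sum_{A\in\mathcal P_k}\frac{\|T_k1_A\|^2}{\mu(A)}\le C4^kE\sum_{A\in\mathcal P_k}\Pr(V_k\in A\mid U_k)^2\le C4^kp_k .$$

Each $\tau_i\ge16\cdot4^{-b}$ lies in $[16\cdot4^{-k},64\cdot4^{-k})$ for some $k$ with $a<k\le b$. The other $\tau_i$ have sum at most $C$, because $P_b$ has rank at most $C4^b$. Thus $\sum\tau_i\le C(1+\sum p_k)$, and (2) finishes the proof.

Progressions supply couplings of this kind.

3.2. LEMMA. *Let $m\ge2$ be a power of 2 and $l\ge1$ an integer. There is a nonnegative quadratic form $\mathcal E_l$, with $\mathcal E_l(f)\le4(\operatorname{Lip}f)^2$, having the following property. If $0\le k\le l$ and $\lambda\ge1$ is a power of 2 with $\lambda2^{l-k}\le m$, then some coupling satisfies*

$$E(f(U)-f(V))^2\le\lambda^24^{-k}\mathcal E_l(f)\ \text{ for all Lipschitz } f,\qquad p_k(U,V)\le4/\lambda+\Delta_m(2^{-l}).$$

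PROOF. Let $r=2^{-l}$, let $Y=(Y_1,\dots,Y_m)$ attain $\Delta_m(r)$, and let $G$ be the event $\chi_r(Y)<1$. Then $\Pr(G^c)\le\Delta_m(r)$. On $G$ we have $d(Y_i,Y_{i+1})\le2r$ and $d(Y_i,Y_j)\ge(|i-j|-1)r$. Put

$$\mathcal E_l(f)=\frac1{mr^2}\,E\Big[1_G\sum_{i<m}(f(Y_{i+1})-f(Y_i))^2\Big].$$

Divide $\{1,\dots,m\}$ into intervals of $q=\lambda2^{l-k}$ integers. Independently of $Y$, choose $I$ uniformly in $\{1,\dots,m\}$, and then $I'$ uniformly in the interval containing $I$. Let $U=Y_I$. Let $V=Y_{I'}$ on $G$ and $V=U$ elsewhere. Both have law $\mu$. The Cauchy–Schwarz inequality within each interval gives $E(f(U)-f(V))^2\le q^2r^2\mathcal E_l(f)$, which is the first assertion.

On $G$, a cell $A\in\mathcal P_k$ contains $Y_i$ for at most $2^{l-k+1}+2\le4q/\lambda$ values of $i$. Hence $\Pr(V\in A\mid Y,I)\le4/\lambda+1_{G^c}$. Conditioning on $U$ gives the second assertion.

3.3. THEOREM. *Let the space be regular, let $\lambda\ge1$ be a power of 2, and let $m=\lambda2^{\lambda^2}$. Then*

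$$W_n\le CL\Big(\frac1\lambda+\frac{\lambda^2}L+\frac1L\sum_{l=1}^L\Delta_m(2^{-l})\Big)^{1/2}.$$

PROOF. Apply 3.1 with $a=0$, $\zeta=\xi$ and $\mathcal E=\mathcal E_1+\dots+\mathcal E_L$. For $k\le L-\lambda^2$, choose $l$ uniformly from $k+1,\dots,k+\lambda^2$ and then use the coupling of 3.2. The resulting mixture satisfies

$$E(f(U_k)-f(V_k))^2\le4^{-k}\sum_{l=k+1}^{k+\lambda^2}\mathcal E_l(f),\qquad p_k\le\frac4\lambda+\frac1{\lambda^2}\sum_{l=k+1}^{k+\lambda^2}\Delta_m(2^{-l}).$$

For the remaining $k$ take $V_k=U_k$ and use $p_k\le1$. Summing over $k$ gives the result.

**4. Scales without progressions.** Now we show that every scale at which progressions are lacking makes its full contribution to (1).

4.1. THEOREM. *Let the space be regular, $m\ge2$ and $0<\kappa<1$. There are $c_1>0$ and $C_1<\infty$, depending only on $K$, $m$ and $\kappa$, such that*

$$W_n\ge c_1\,\#\{k:1\le k\le L,\ \Delta_m(2^{-k})>\kappa\}-C_1 .$$

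We shall build a test function by adding, scale after scale, small bumps fitted to the sample. Each addition uses up some of the slack in the Lipschitz condition. The next two lemmas show that where progressions are lacking, a small change of the function restores slack on the average. Put

$$\epsilon=\kappa/(100m^2),\qquad\theta=\epsilon\kappa/5,\qquad\eta=\theta/(6K).$$

Given $r>0$, let $\rho=\eta r$ and $R=r/\eta$. For a finite sequence $x_0,\dots,x_N$ in $S$ let $t_i=\sum_{j<i}d(x_j,x_{j+1})$. Call the sequence a *block* if $t_{N-1}<R\le t_N$, and call $e=t_N-d(x_0,x_N)$ its *excess*.

4.2. LEMMA. *If $\Delta_m(r)>\kappa$, there is a function $h:S\to[\frac12,2]$ with $\operatorname{Lip}(\log h)\le1/(2r)$ and $\int\log h\,d\mu\ge2\theta$, such that every block satisfies*

$$\sum_{i<N}h(x_i)\min(d(x_i,x_{i+1}),\rho)\le R+e .\tag{3}$$

PROOF. We use the duality theorem for marginal problems [10], for a continuous cost on a product of compact spaces. It says that $\Delta_m(r)$ is the supremum of $\sum_i\mu(u_i)$ over continuous $u_1,\dots,u_m$ with

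$$u_1(y_1)+\dots+u_m(y_m)\le\chi_r(y)\qquad\text{for all } y\in S^m.\tag{4}$$

Take such functions with $\sum\mu(u_i)>\kappa$. For $i=1,\dots,m$ in turn, replace $u_i(y_i)$ by the infimum of $\chi_r(y)-\sum_{j\ne i}u_j(y_j)$ over the other variables. This preserves (4) and does not decrease $u_i$. Afterwards each $u_i$ has oscillation at most 1 and $\operatorname{Lip}u_i\le1/r$. Adding constants with negative sum, we arrange that $\mu(u_i)=\kappa/m$, so that $|u_i|\le2$. Put

$$u=u_1+\dots+u_m,\qquad h=1+\epsilon(u-\kappa/2).$$

Then $|h-1|\le3m\epsilon\le\frac12$ and $\operatorname{Lip}(\log h)\le2\epsilon m/r\le1/(2r)$. Since $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, we have $\int\log h\,d\mu\ge\epsilon\kappa/2-9m^2\epsilon^2\ge2\theta$.

Now take a block. For $0\le t<R$ let $i(t)$ be the index $i$ with $t_i\le t<t_{i+1}$, and put $x(t)=x_{i(t)}$. Call $t$ *late* if $t-t_{i(t)}\ge\rho$, and let $J$ be the Lebesgue measure of the set of late times. For $t\le t'$ put

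$$e(t,t')=t_{i(t')}-t_{i(t)}-d(x(t),x(t')).$$

By the triangle inequality this is nonnegative, superadditive over adjacent intervals, and at most $e$. If neither $t$ nor $t'$ is late, then

$$|d(x(t),x(t'))-(t'-t)|\le\rho+e(t,t').$$

Hence for all $t\in[0,R-mr)$ outside a set of measure at most $mJ$,

$$\chi_r(x(t+r),\dots,x(t+mr))\le\eta+e(t,t+mr)/r .$$

Grouping the values of $t$ modulo $mr$ and using superadditivity, we get $\int_0^{R-mr}e(t,t+mr)\,dt\le mre$. Also $\int_0^Ru_i(x(t))\,dt$ differs from $\int_0^{R-mr}u_i(x(t+ir))\,dt$ by at most $2mr$. So (4) and $\chi_r\le1$ yield

$$\int_0^Ru(x(t))\,dt\le2m^2r+mJ+\eta R+me=(2m^2+1)\eta R+m(J+e).$$

For $i<N-1$, the times in $[t_i,t_{i+1})$ that are not late have measure $\min(d(x_i,x_{i+1}),\rho)$. The last term in (3) is at most $2\rho$. As $h\ge\frac12$, the left side of (3) is therefore at most

$$\int_0^Rh(x(t))\,dt-\frac J2+2\rho\ \le\ R-\frac{\epsilon\kappa R}2+\eta R+\frac{J+e}2-\frac J2+2\eta^2R .$$

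Here we used $(2m^2+1)\epsilon\le1$ and $m\epsilon\le\frac12$. Since $3\eta\le\epsilon\kappa/2$, (3) follows.

For a function $s:S\to(0,\frac12]$ and $a>0$, let $\mathcal L(s,a)$ be the set of all $f$ such that

$$f(y)-f(x)\le d(x,y)-s(x)\min(d(x,y),a)\qquad\text{for all } x,y\in S .$$

Such functions have $\operatorname{Lip}f\le1$, and the class grows as $a$ decreases.

4.3. LEMMA. *Let $r$ and $h$ be as in 4.2. Suppose $0<s\le\frac14$ and $\operatorname{Lip}(\log s)\le\theta/R$, and put $s'=hs\exp(-\theta)$. For each $f\in\mathcal L(s,R)$ there is an $f'\in\mathcal L(s',\rho)$ with $|f'-f|\le R$.*

PROOF. Let $d'(x,y)=d(x,y)-s'(x)\min(d(x,y),\rho)\ge0$. Define

$$f'(y)=\inf\Big\{f(x_0)+\sum_{i<N}d'(x_i,x_{i+1})\Big\},$$

the infimum being over all $N\ge0$ and all sequences with $x_N=y$. Then $f'\le f$ and $f'(y)\le f'(x)+d'(x,y)$. It remains to prove $f'\ge f-R$.

In a block, $d(x_0,x_i)<R$ for $i<N$, so $s'(x_i)\le s(x_0)h(x_i)$. Write $D=d(x_0,x_N)=t_N-e$, and note that $R-e\le\min(D,R)$. By (3),

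$$\sum_{i<N}d'(x_i,x_{i+1})\ge D+e-s(x_0)(R+e)\ge D-s(x_0)(R-e)\ge f(x_N)-f(x_0).$$

An arbitrary sequence splits into consecutive blocks followed by a piece of total length less than $R$. On that piece the sum of the $d'$ is nonnegative and $f$ changes by less than $R$. Adding these inequalities proves the lemma.

PROOF OF THEOREM 4.1. Let $0<\delta\le\eta^2$ be a constant to be chosen in terms of $K,m,\kappa$. Suppose $r_1,\dots,r_T\le1$ satisfy

$$\Delta_m(r_j)>\kappa,\qquad r_{j+1}\le\delta r_j,\qquad\eta r_T\ge2^{-L}.$$

We can obtain such scales from those counted in the theorem by discarding a bounded number and keeping a fixed proportion of the rest. So it suffices to show that $W_n\ge c\theta T$. Let $\rho_j,R_j,h_j$ correspond to $r_j$.

First we define nonrandom functions by $s_0=\frac14$ and

$$s_j'=h_js_{j-1}\exp(-\theta),\qquad s_j=\min(s_j',\tfrac14),\qquad v_j=\log(s_j'/s_j)\ge0 .$$

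Then $s_j'-s_j\ge v_j/4$. By induction, $\log s_j'$, $\log s_j$ and $v_j$ have Lipschitz constants at most $1/r_j$. Since $s_T\le s_0$,

$$\sum_{j=1}^T\mu(v_j)=\sum_{j=1}^T(\mu(\log h_j)-\theta)+\mu(\log(s_0/s_T))\ge\theta T .\tag{5}$$

Next we define random functions $f_j\in\mathcal L(s_j,\rho_j)$, starting from $f_0=0\in\mathcal L(s_0,R_1)$. For $j\ge2$ we have $R_j\le\rho_{j-1}\le\theta r_{j-1}$. So at every stage 4.3 applies to $f_{j-1}$, and gives $f_j'\in\mathcal L(s_j',\rho_j)$ with $|f_j'-f_{j-1}|\le R_j$.

Fix a maximal set of points $z$ with mutual distances at least $2\rho_j$. There are at most $C\rho_j^{-2}$ of them. Put

$$\psi_z=(\rho_j-d(\cdot,z))^+,\qquad a_z=\tfrac14\inf_{B(z,\rho_j)}v_j,\qquad g_j=-\sum_{z:\ \xi(\psi_z)<0}a_z\psi_z ,$$

and let $f_j=f_j'+g_j$. If $g_j(x)=0$, then $g_j(y)-g_j(x)\le0$. Otherwise $x$ lies in one of the disjoint balls $B(z,\rho_j)$ occurring in the sum, and

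$$g_j(y)-g_j(x)\le a_z(\psi_z(x)-\psi_z(y))\le(s_j'(x)-s_j(x))\min(d(x,y),\rho_j).$$

Thus $f_j\in\mathcal L(s_j,\rho_j)$, as required.

We have $K\rho_j^2\le\frac12$ and $n\rho_j^2\ge1$. So 2.1(a), applied to $\psi_z/\rho_j$, gives $E|\xi(\psi_z)|\ge c\rho_j^2$. The balls $B(z,2\rho_j)$ cover $S$, and $v_j\le4a_z+3\eta$ on $B(z,2\rho_j)$. Hence

$$E\xi(g_j)=\tfrac12\sum_za_zE|\xi(\psi_z)|\ge c(\mu(v_j)-3\eta).\tag{6}$$

The function $f_1'-f_0$ is nonrandom, so $E\xi(f_1'-f_0)=0$. For $j\ge2$, the function $f_j'-f_{j-1}$ is determined by which bumps were used at the earlier stages. It therefore ranges over a fixed set of at most $\exp(C\rho_{j-1}^{-2})$ functions, each bounded by $R_j$. By 2.1(b),

$$E|\xi(f_j'-f_{j-1})|\le CR_j/\rho_{j-1}\le C\delta/\eta^2 .\tag{7}$$

From (5), (6), (7) and $3\eta\le\theta/2$ we get

$$W_n\ge E\xi(f_T)\ge(c\theta/2-C\delta/\eta^2)T .$$

Choosing $\delta$ small completes the proof.

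4.4. THEOREM. *On a regular space, $E\beta(\mu_n,\mu)=o(n^{-1/2}\log n)$ if and only if*

$$\lim_{L\to\infty}L^{-1}\sum_{k=1}^L\Delta_m(2^{-k})=0\qquad\text{for every } m\ge2 .$$

PROOF. If the averages tend to 0, then 3.3 gives $\limsup W_n/L\le C\lambda^{-1/2}$ for arbitrarily large $\lambda$. Otherwise there are $m$ and $\kappa>0$ such that the average exceeds $2\kappa$ for infinitely many $L$. For those $L$, at least $\kappa L$ of the terms exceed $\kappa$. Then 4.1 gives $\limsup W_n/L>0$.

**5. Self-similar spaces.** Call $S$ *self-similar* if there is a $\sigma\in(0,1]$ such that, for every $x\in S$ and $0<r\le1$, some Borel map $\phi:S\to B(x,r)$ satisfies

$$d(\phi(y),\phi(z))\ge\sigma r\,d(y,z)\qquad\text{for all } y,z\in S .$$

This is one of the conditions of quasi self-similarity in [9]. It holds, in particular, if $S$ is a finite union of smaller similar copies of itself.

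5.1. THEOREM. *Let the space be regular and self-similar.*

(a) *If $\liminf_{k\to\infty}\Delta_m(2^{-k})>0$ for some $m$, then $E\beta(\mu_n,\mu)$ has exact order $n^{-1/2}\log n$.*

(b) *Otherwise $E\beta(\mu_n,\mu)\le Cn^{-1/2}(\log n)^{3/4}$ for all $n\ge16$, where $C$ depends only on $K$ and $\sigma$.*

PROOF. Part (a) follows from 4.1 and (1).

For (b), we let constants depend on $\sigma$ as well. Given $n$, take a power $\lambda$ of 2 with $L^{1/2}\le\lambda<2L^{1/2}$, and let $m=\lambda2^L$. Choose $b\ge L$ with $\Delta_m(2^{-b})\le1/\lambda$. Put $a=b-L$ and $R=2^{-a}$. By 3.2 with $l=b$, the form $\mathcal E=\lambda^2\mathcal E_b$ and suitable couplings satisfy the hypotheses of 3.1, with $p_k\le5/\lambda$ for $a<k\le b$.

To use them we place many small copies of our sampling problem in $S$. For each $z\in Z_a$ take a map $\phi_z:S\to B(z,R/4)$ as in the definition, and an independent copy $\xi^z$ of $\xi$. Define

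$$\zeta(g)=R\sum_{z\in Z_a}\xi^z(g\circ\phi_z).$$

The total variation of $\zeta$ is at most $R\cdot CR^{-2}\cdot2^L=C2^b$. Points of different balls $B(z,R/4)$ are more than $R/2$ apart, so a cell $A\in\mathcal P_b$ meets at most one of these balls. The set $\phi_z^{-1}(A)$ has diameter at most $C2^{-b}/R$, so $R^2\mu(\phi_z^{-1}(A))\le C\mu(A)$. By independence, $E\zeta(g)^2\le C\|g\|^2$ when $g$ is constant on the cells of $\mathcal P_b$. Now 3.1 gives

$$E\sup\{\zeta(f):\operatorname{Lip}f\le1,\ |f|\le R\}\le C[L(1+5L/\lambda)]^{1/2}\le CL^{3/4}.\tag{8}$$

Given any functions $f_z:S\to[0,1]$ with $\operatorname{Lip}f_z\le1$, set $f=(\sigma R/4)f_z\circ\phi_z^{-1}$ on $\phi_z(S)$. On the union of these sets, $\operatorname{Lip}f\le1$ and $0\le f\le R/4$. Extend $f$ to $S$ with the same bounds. Then $\zeta(f)=(\sigma R^2/4)\sum_z\xi^z(f_z)$. Since $Z_a$ has at least $cR^{-2}$ points, the left side of (8) is at least $cW_n$, and (b) follows.

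There is also a limit to the possible improvement. It does not require self-similarity.

5.2. PROPOSITION. *On every regular space, $W_n\ge c(\log n/\log\log n)^{1/2}$ for all large $n$.*

PROOF. Let $G(x,z)=-\log\max(d(x,z),2^{-L})$ and $f(x)=\xi(G(x,\cdot))$. Let $\zeta$ be the image of $\xi$ under $\pi_L$. The covariance formula for $\xi$ and regularity give

$$E\zeta(f)=\int G(\pi_Lz,z)\,d\mu(z)-\iint G(\pi_Ly,z)\,d\mu(y)\,d\mu(z)\ge L\log2-C .\tag{9}$$

We have $|G(x,z)-G(y,z)|\le d(x,y)\max(\exp G(x,z),\exp G(y,z))$. As a function of $z$, this is bounded by $n^{1/2}d(x,y)$ and has $L^2$ norm at most $CL^{1/2}d(x,y)$. By Bernstein's inequality,

$$\Pr(|f(x)-f(y)|>t\,d(x,y))\le2\exp(-ct^2/(L+t)).\tag{10}$$

For $x\in Z_L$ put $x^L=x$ and $x^{k-1}=\pi_{k-1}(x^k)$. Then $\sum_{j>k}d(x^j,x^{j-1})\le2^{1-k}$. Call $x$ *good* if

$$|f(x^k)-f(y)|\le\lambda\,d(x^k,y)$$

whenever $0\le k\le L$, $y\in Z_k$ and $d(x^k,y)\le5\cdot2^{-k}$. These are at most $CL$ conditions. By (10) we can take $\lambda=C(L\log L)^{1/2}$ so that, for large $L$, each $x$ fails to be good with probability at most $L^{-8}$.

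If $x$ and $y$ are good and $2^{-k-1}<d(x,y)\le2^{-k}$, passing through $x^k$ and $y^k$ gives $|f(x)-f(y)|\le18\lambda\,d(x,y)$. Let $\tilde f$ be the largest function on $S$ with $\operatorname{Lip}\tilde f\le18\lambda$ which equals $f$ at the good points; take $\tilde f=0$ if there are none. Since $\pi_L$ moves points by at most $2^{-L}$,

$$E\zeta(\tilde f)\le18\lambda(W_n+4).\tag{11}$$

Let $g=f-\tilde f$ on $Z_L$, and let $\Lambda$ be its Lipschitz constant there. Applying (10) to the at most $C16^L$ pairs in $Z_L$ gives $E\Lambda^4\le CL^4$.

The sets $F_{k,z}=\{x\in Z_L:x^k=z\}$, $z\in Z_k$, form nested partitions of $Z_L$. The partition is trivial for $k=-1$ and consists of single points for $k=L$. Let $g_k$ be equal, on each $F_{k,z}$, to the minimum of $g^+$ over that set. Then $g_L=g^+$, $\zeta(g_{-1})=0$, and $0\le g_k-g_{k-1}\le C\Lambda2^{-k}$. This difference is constant on $F_{k,z}$. It vanishes there if $z$ is good, because $z\in F_{k,z}$. Treating $g^-$ in the same way, we obtain

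$$|\zeta(g)|\le C\Lambda\sum_{k=0}^L2^{-k}\sum_{z\in Z_k}|\zeta(F_{k,z})|\,1_{\{z\text{ not good}\}} .$$

Hölder's inequality with exponents $4,2,4$ now gives

$$E|\zeta(g)|\le CL\cdot L^{-2}\sum_{k=0}^L2^{-k}\sum_{z\in Z_k}\mu(\pi_L^{-1}F_{k,z})^{1/2}\le C .$$

With (9) and (11), this proves the proposition.

**6. Examples.** First we note two cases where (1) is exact. If $d^2$ is itself a metric, as in [11], then $\chi_r\ge\frac15$ on $S^3$, because $(9/5)^2>2(6/5)^2$. By 4.1, every such regular space needs the whole logarithm.

So does the Sierpiński tetrahedron with its natural measure, a regular self-similar space which is connected and contains segments in every ball. Indeed, let $m$ be large and $r$ small, and choose $j$ with $mr/4<2^{-j}\le mr/2$. A sequence with $\chi_r<1$ must pass, in a step shorter than $2r$, from one tetrahedron of generation $j$ to another. These tetrahedra are lattice translates of each other and meet only at vertices. So the sequence comes within $Cr$ of one of their vertices. The set of points this close to a vertex has measure at most $C4^jr^2\le C/m^2$. Hence $\Delta_m(r)\ge1-C/m$, and 5.1(a) applies.

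Now we fill the interval of exponents below the gap. Fix $0\le\alpha\le1$ and let

$$D=\{i\ge1:\lfloor i\alpha\rfloor>\lfloor(i-1)\alpha\rfloor\}.$$

Among any $h$ consecutive positive integers, the number in $D$ differs from $\alpha h$ by at most 1. Let $T_i$ be the set of odd multiples of $2^{-i}$. For $0\le t\le1$ put

$$w_i(t)=\operatorname{dist}(t,T_i)\quad\text{if } i\in D,\qquad w_i(t)=2^{-i}\quad\text{if } i\notin D .$$

In both cases $w_i\le2^{-i}$. For $\omega\in\Omega=\{-1,1\}^{\mathbb N}$ let

$$\Phi(t,\omega)=(t,\ \omega_1w_1(t),\ \omega_2w_2(t),\ \dots).$$

Let $S_\alpha$ be the range of $\Phi$, with the supremum metric. Let $\mu$ be the image of the product of Lebesgue measure and fair coin tossing. A point moving continuously in $S_\alpha$ can change the sign $\omega_i$ only if $i\in D$, and only when $t\in T_i$.

6.1. THEOREM. *The space $S_\alpha$ is regular, and it is self-similar if $\alpha$ is rational. On it, $E\beta(\mu_n,\mu)$ has exact order*

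$$n^{-1/2}(\log n)^{(3-\alpha)/4}.$$

PROOF. The sets $T_i$ are disjoint, and for $i\le k-2$ they consist of multiples of $4\cdot2^{-k}$. Therefore

$$\text{for each } t \text{ and } k,\text{ at most one } i\le k-2 \text{ has } w_i(t)\le2^{-k}.\tag{12}$$

If $\Phi(t',\omega')$ is within $2^{-k}$ of $\Phi(t,\omega)$, then $|t'-t|\le2^{-k}$, and $\omega_i'=\omega_i$ whenever $w_i(t)>2^{-k}$. Conversely, the distance is at most $2^{-k}$ if $|t'-t|\le2^{-k}$ and $\omega_i'=\omega_i$ for all $i\le k$. With (12) this proves regularity, with an absolute constant $K$.

If $j\alpha$ is an integer, then $D$ has period $j$. For an integer $0\le l<2^j$ and a word $\upsilon$ of $j$ signs, the map

$$\Phi(t,\omega)\mapsto\Phi(2^{-j}(l+t),\upsilon\omega)$$

then multiplies all distances by exactly $2^{-j}$. The images of these maps cover $S_\alpha$, which is thus self-similar.

For the rest of the proof let $n$ be large, let $h$ be the least integer with $4^h\ge6400L$, and put $\lambda=2^h$.

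*Upper bound.* For Lipschitz $f$ put $F=f\circ\Phi$ and $\mathcal E_0(f)=\iint(\partial_tF)^2\,dt\,d\omega\le(\operatorname{Lip}f)^2$. Let $\omega^i$ be $\omega$ with its $i$th sign reversed. If $i\in D$, then $F(t,\omega)-F(t,\omega^i)$ vanishes at one end of each dyadic interval of length $2^{-i}$. Its $L^2$ norm is therefore at most $2^{1-i}\mathcal E_0(f)^{1/2}$.

Given $1\le k\le L$, let $j=\max(k-h,0)$ and $U_k=\Phi(t,\omega)$. Obtain $V_k$ by drawing $t$ afresh in its dyadic interval of length $2^{-j}$, and drawing afresh all $\omega_i$ with $i\in D$, $i>j$. Make these changes one at a time. Minkowski's inequality and the continuity of $F$ give

$$\big(E(f(U_k)-f(V_k))^2\big)^{1/2}\le\Big(2^{-j}+\sum_{i>j}2^{1-i}\Big)\mathcal E_0(f)^{1/2}\le3\lambda2^{-k}\mathcal E_0(f)^{1/2}.$$

So 3.1 applies with $a=0$, $\zeta=\xi$ and $\mathcal E=9\lambda^2\mathcal E_0$. By (12), membership in a cell of $\mathcal P_k$ confines $t$ to an interval of length $C2^{-k}$ and determines all but boundedly many of the first $k$ signs. Hence $p_k\le C2^{-(1+\alpha)(k-j)}$, and

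$$\sum_kp_k\le C+CL\lambda^{-1-\alpha}\le CL^{(1-\alpha)/2}.$$

It follows that $W_n\le CL^{(3-\alpha)/4}$.

*Lower bound.* We may draw the sample in $[0,1]\times\Omega$ and regard $\xi$ as a measure there. Let $1\le j\le L-h$. A *$j$-box* is obtained by confining $t$ to a dyadic interval of length $2^{-j}$ and prescribing $\omega_i$ for all $i\le j$ and for all $i\le j+h$ outside $D$. The $(j+1)$-boxes refine the $j$-boxes. The $j$-boxes have equal measure, and their number $n_j$ satisfies

$$4^j\lambda^{1-\alpha}/2\le n_j\le n .$$

For a $j$-box $B$ let $\psi_B=\operatorname{dist}(t,2^{-j}\mathbb Z)1_B$. Then $\|\psi_B\|^2=4^{-j}/(12n_j)$, and 2.1(a) gives $E|\xi(\psi_B)|\ge2^{-j}n_j^{-1/2}/40$.

Put $F_0=0$ and

$$F_j=F_{j-1}+\lambda^{-1}\sum_B\operatorname{sgn}(\xi(\psi_B))\,\psi_B ,$$

where the sum is over those $j$-boxes on which $|\partial_tF_{j-1}|<1$. By induction, $\partial_tF_{j-1}$ is almost everywhere constant on each $j$-box and is a multiple of $1/\lambda$. Thus $|\partial_tF_j|\le1$ for all $j$.

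For a fixed sample, $\partial_t(F_j-F_{j-1})$ has mean zero on each $j$-box. These increments are therefore orthogonal, and $\iint(\partial_tF_j)^2\le L/\lambda^2\le1/6400$. So at most $n_j/6400$ boxes are omitted at stage $j$. By the Cauchy–Schwarz inequality, the expected sum of $|\xi(\psi_B)|$ over the omitted boxes is at most $2^{-j}n_j^{1/2}/80$. For $F=F_{L-h}$ we conclude that

$$E\xi(F)\ge\frac1{80\lambda}\sum_{j=1}^{L-h}2^{-j}n_j^{1/2}\ge cL\lambda^{-(1+\alpha)/2}\ge cL^{(3-\alpha)/4}.$$

It remains to show that $F$ comes from a Lipschitz function on $S_\alpha$. We claim that

$$|F(t,\omega)-F(t,\omega^i)|\le2w_i(t)\qquad\text{for all } i .$$

If $i\notin D$, the term $F_j-F_{j-1}$ depends on $\omega_i$ only for $j\ge i-h$, and it is bounded by $2^{-h-j-1}$. Summing over these $j$ gives the claim. If $i\in D$, the terms with $j<i$ do not depend on $\omega_i$, and those with $j\ge i$ vanish for $t\in T_i$. The claim then follows from $|\partial_tF|\le1$.

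Let $\Phi(t,\omega)$ and $\Phi(t',\omega')$ be at distance $\delta$. Every $i$ with $\omega_i\ne\omega_i'$ has $w_i(t)\le\delta$. By (12) and $w_i\le2^{-i}$, the sum of these $w_i(t)$ is at most $9\delta$. Since $F$ depends on finitely many signs, we may change them one at a time and then change $t$, obtaining

$$|F(t,\omega)-F(t',\omega')|\le19\delta .$$

Thus $F=f\circ\Phi$ with $\operatorname{Lip}f\le19$. Hence $W_n\ge cL^{(3-\alpha)/4}$, and the theorem is proved.

The case $\alpha=0$ shows that the exponent in 5.1(b) cannot be lowered. The case $\alpha=1$ shows that 5.2 is sharp apart from the iterated logarithm. We have not determined whether that factor can be omitted in 5.2, or whether a self-similar regular space can have an irrational exponent.
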